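# Deterministic Worker Selection by Gradient Norms for Distributed Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several distributed methods decide which worker should upload a gradient by first computing one number per worker: the norm of the change in its local gradient. We ask whether a server that sees these numbers still needs randomness. For $M$ convex quadratics with average condition number $\kappa$, we show that the optimal number of uploads for a deterministic server in high dimension is of order $(M\kappa^{1/4}+M^{3/4}\kappa^{1/2})\log(1/\epsilon)$, up to one factor of $\log\kappa$. This is the geometric mean of the classical deterministic and randomized rates. The algorithm preconditions with the squares of the local Hessians. The lower bound hides informative workers among others that report exactly the same norms. For non-quadratic functions we also prove a lower bound of order $M\kappa^{1/3}\log(1/\epsilon)$, so quadratics are not the hardest case.

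## 1 Introduction

Consider a server and $M$ workers that jointly solve

$$\min_{x\in\mathbb R^d}F(x):=\frac1M\sum_{m=1}^M F_m(x),\tag{1}$$

where only worker $m$ can evaluate $F_m$. Sending a gradient to the server is expensive, while sending one scalar is cheap. It is therefore natural to select workers by looking at the weights

$$w_m(x,y):=\|\nabla F_m(x)-\nabla F_m(y)\|.\tag{2}$$

The ASD-SVRG method of Ramazanli et al. (2020) samples workers in proportion to these weights. It reaches accuracy $\epsilon$ with $O((M+\kappa)\log(1/\epsilon))$ uploads, where $\kappa$ is the average smoothness constant divided by the strong convexity constant. Its authors present it as a stochastic counterpart of the lazily aggregated gradient (LAG) method of Chen et al. (2018), which compares the same weights with a threshold. The worst-case guarantee of LAG is much weaker, at $O(M\kappa\log(1/\epsilon))$ uploads.

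This raises a question. Once the server has the weights, does it gain anything by sampling from them, or can a deterministic rule do as well?

Without the weights, randomness is known to be essential (Woodworth & Srebro, 2016). That proof makes a deterministic server contact workers whose gradients do not respond to the newest direction. The weights expose such workers, so the argument does not apply here.

We show that, for quadratics, the weights recover exactly half of the advantage of randomization on a logarithmic scale. The table gives the number of uploads with logarithmic factors omitted.

| Server | Uploads | At $\kappa=M$ |
|---|---|---|
| Deterministic, no weights (known) | $M\sqrt\kappa$ | $M^{3/2}$ |
| **Deterministic, with weights (this paper)** | $M\kappa^{1/4}+M^{3/4}\sqrt\kappa$ | $M^{5/4}$ |
| Randomized, no weights (known) | $M+\sqrt{M\kappa}$ | $M$ |

**Contributions.**

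- First, we give a deterministic algorithm that attains the middle row for quadratics. Its rate depends on the average of the smoothness constants, and it tolerates a relative error of $1/3$ in every weight.
- Second, we prove a lower bound that matches this rate up to $O(\log\kappa)$. It holds for all deterministic algorithms, with exact weights and no span assumption. In particular, no deterministic use of the weights attains the guarantee of ASD-SVRG.
- Third, we prove a lower bound of order $M\kappa^{1/3}\log(1/\epsilon)$ for general smooth convex workers. We do not have a matching upper bound for this larger class.

## 2 Related Work

**Single-machine Setting:** SVRG (Johnson & Zhang, 2013) with importance sampling (Xiao & Zhang, 2014) uses $O((M+\kappa)\log(1/\epsilon))$ component gradients. Katyusha (Allen-Zhu, 2017) improves this to $O((M+\sqrt{M\kappa})\log(1/\epsilon))$.

Our inner loop is a dual block ascent method (Shalev-Shwartz & Zhang, 2013), written with stored primal points as in Lan & Zhou (2018). Greedy selection by local duality gaps was analyzed by Dünner et al. (2017), and we adapt that argument. It does not apply directly to (1), because the weights do not determine the duality gaps. Our new step is an auxiliary problem whose gaps they do determine. We regularize that problem at the level used in Catalyst (Lin et al., 2015).

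**Distributed Learning:** Arjevani & Shamir (2015) obtained communication lower bounds by splitting the odd and even links of Nesterov's chain function between machines. Woodworth & Srebro (2016) assigned the links adaptively to prove the lower bound in the first row of the table. They also proved the one in the last row. Our construction uses both devices and adds terms that make the weights uninformative.

**Communication Efficiency:** The weights (2) trigger the uploads in LAG and in its later variant by Richtárik et al. (2022). Chen et al. (2022) use norms of local updates for randomized client sampling. We know of no earlier lower bound that covers all deterministic rules based on (2), and of no such rule that improves on $M\sqrt\kappa$ in the worst case.

## 3 Preliminaries

**Notations:** We write $[M]=\{1,\dots,M\}$. For a positive definite matrix $B$, let $\langle x,y\rangle_B=x^\top By$ and $\|x\|_B^2=\langle x,x\rangle_B$. Logarithms are natural.

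**Problem Setup:** Each $F_m$ is convex with an $L_m$-Lipschitz gradient, where $L_m>0$. The average $F$ is $\lambda$-strongly convex, with minimizer $x^*$ and minimum $F^*$. The server knows $\lambda$ and the $L_m$. Put

$$\bar L=\frac1M\sum_m L_m,\qquad \kappa=\frac{\bar L}{\lambda},\qquad \Lambda=\max\Big\{\sqrt\kappa,\frac{\kappa}{\sqrt M}\Big\}.$$

Then $1\le\Lambda\le\kappa$ and $M\sqrt\Lambda=\max\{M\kappa^{1/4},M^{3/4}\kappa^{1/2}\}$.

The server may make two kinds of requests, at points of its choice.

- An *upload* $(m,x)$ returns $F_m(x)$ and $\nabla F_m(x)$.
- A *poll* $(m,x,y)$ returns $w_m(x,y)$.

An algorithm has *budget* $(T,P)$ if it never makes more than $T$ uploads and $P$ polls. Its cost is $T$. A point $\hat x$ is an *$\epsilon$-solution* if $F(\hat x)-F^*\le\epsilon(F(0)-F^*)$.

We study budgets that do not depend on $d$. Some such restriction is needed, because $d(d+1)/2$ exact polls determine the Hessian of a convex quadratic.

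**Motivation:** Let $e,e',u$ be orthonormal, and let $q^2(1+c^2)=2$ with $0<q\le1$. Compare the functions

$$\frac\ell2\langle e-e',x\rangle^2\qquad\text{and}\qquad\frac{q\ell}{2}\langle e-cu,x\rangle^2 .$$

We call them a *link* and a *decoy*. They have the same weights at all points orthogonal to $e'$ and $u$, yet their curvatures along $e$ are $\ell$ and $q\ell$.

The decoy has smoothness constant $2\ell/q$, so it is $L$-smooth only if $q\ge2\ell/L$. A weight of order $\ell$ over a unit step therefore places the curvature between order $\ell^2/L$ and order $\ell$. Our algorithm uses the lower end of this range, and our lower bounds use its width.

## 4 Theoretical Results

We first construct a preconditioner and show how to invert it by deterministic selection. We then give the main algorithm and the lower bounds. Complete proofs are in the appendix.

Until Section 4.3, each $F_m$ is quadratic with Hessian $H_m$, and $H=\frac1M\sum_m H_m$. Define

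$$\sigma=\max\Big\{\lambda,\frac{\bar L}{M}\Big\},\qquad G_m=\frac{H_m^2}{L_m},\qquad B=\sigma I+\frac1M\sum_m G_m .$$

We square the Hessians because a poll evaluates the quadratic form of $G_m$:

$$(x-y)^\top G_m(x-y)=\frac{w_m(x,y)^2}{L_m}.\tag{3}$$

The next lemma shows how well $B$ approximates $H$.

**Lemma 1.** *Let $\mu=\lambda/(2\sigma)$ and $\nu=\frac12\sqrt{\bar L/\sigma}$. Then $\nu/\mu=\Lambda$, and*

$$\mu B\preceq H\preceq\nu B,\qquad \sigma I\preceq B\preceq(1+\kappa)\sigma I .$$

### 4.1 Selection Algorithm

Suppose the server has stored $\nabla F_m(0)$ for every $m$. One upload gives $H_mh=\nabla F_m(h)-\nabla F_m(0)$, so two uploads give $G_mh$. The following routine solves $Bp=r$ approximately.

> **Algorithm 1. GS: Greedy Selection**
>
> **Input:** vector $r$, number of steps $N$.
>
> 1. Set $p=r/\sigma$. For each $m$, set $z_m=0$ and $\theta_m=(1+L_m/(\sigma M))^{-1}$.
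> 2. Repeat $N$ times:
>    - Poll every worker for an estimate $\widetilde w_m$ of $w_m(p,z_m)$.
>    - Select the smallest index $m$ that maximizes $\theta_m\widetilde w_m^2/L_m$.
>    - Set $h=p-z_m$ and obtain $G_mh$ with two uploads.
>    - Update $z_m\leftarrow z_m+\theta_mh$ and $p\leftarrow p-\frac{\theta_m}{\sigma M}G_mh$.
>
> **Output:** $p$.

The selection can run on the communication tree of Ramazanli et al. (2020), with each node forwarding its best candidate. This takes $O(M)$ short messages and $O(\log M)$ parallel steps.

**Lemma 2.** *If every estimate satisfies $|\widetilde w_m-w_m|\le w_m/3$, then the output of GS satisfies*

$$\|p-B^{-1}r\|_B\le(1+\kappa)e^{-N/(16M)}\|B^{-1}r\|_B .$$

### 4.2 Main Algorithm

We run Nesterov's method in the inner product defined by $B$, and apply $B^{-1}$ with GS.

> **Algorithm 2. AGS: Accelerated Greedy Selection**
>
> **Input:** accuracy $\epsilon\in(0,1)$.
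>
> 1. Set $\alpha=\Lambda^{-1/2}$, $N=\lceil16M\log(6(1+\kappa)\Lambda^{3/4})\rceil$ and $K=\lceil2\sqrt\Lambda\log(2/\epsilon)\rceil$.
> 2. Upload every $\nabla F_m(0)$, and set $x=v=0$.
> 3. Repeat $K$ times:
>    - Set $y=(x+\alpha v)/(1+\alpha)$ and obtain $\nabla F(y)$ with $M$ uploads.
>    - Compute $p=\mathrm{GS}(\nabla F(y),N)$.
>    - Update $x\leftarrow y-p/\nu$ and $v\leftarrow(1-\alpha)v+\alpha y-\alpha p/\mu$.
>
> **Output:** $x$.

**Theorem 1.** *Suppose every $F_m$ is quadratic and every poll has relative error at most $1/3$. Then AGS returns an $\epsilon$-solution using*

$$O\Big(\big(M\kappa^{1/4}+M^{3/4}\kappa^{1/2}\big)\log(2\kappa)\log\frac2\epsilon\Big)$$

*uploads, and at most $M$ times as many polls.*

*Proof Sketch:* By Lemma 1, $F$ has condition number at most $\Lambda$ in the norm $\|\cdot\|_B$. So $O(\sqrt\Lambda\log(2/\epsilon))$ accelerated steps suffice. By Lemma 2, each step can be computed accurately enough with $O(M\log(2\kappa))$ uploads. See Appendix C. ∎

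### 4.3 Lower Bounds

**Theorem 2.** *Let $M\ge8$, let $L_m=L$ for all $m$, and let $\kappa=L/\lambda\ge64$ and $0<\epsilon<1/2$. Consider a deterministic algorithm with exact polls and budget $(T,P)$, in dimension $d\ge3T+2P+M$.*

*(a) If it returns an $\epsilon$-solution whenever every $F_m$ is an $L$-smooth, $\lambda$-strongly convex quadratic, then*

$$T\ge\Big\lfloor\frac M8\Big\rfloor\Big(\frac{\sqrt\Lambda}{32}\log\frac1{2\epsilon}-1\Big).$$

*(b) If it returns an $\epsilon$-solution whenever every $F_m$ is convex and $L$-smooth and $F$ is $\lambda$-strongly convex, then*

$$T\ge\Big\lfloor\frac M8\Big\rfloor\Big(\frac{\kappa^{1/3}}{512}\log\frac1{2\epsilon}-1\Big).$$

*Proof Sketch:* The server must discover the directions of a chain one at a time. At each stage, every worker in a large group holds either a link to the next direction or a decoy that leads to a private direction. Polls cannot tell these apart, so an adversary can give decoys to the first $\lfloor M/8\rfloor$ of these workers that upload.

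The decoys make the minimizer decay faster along the chain, which makes the problem easier. We choose the links as stiff as possible while keeping this effect below that of the strong convexity. Quadratic links give (a). Huber links give (b), since their decoys have bounded gradients. See Appendix D. ∎

**Corollary 1.** *Let $M\ge8$ and $\kappa\ge64$, and let $\epsilon$ be below an absolute constant. Among deterministic algorithms with dimension-independent budgets, the optimal worst-case number of uploads on quadratics is of order*

$$\big(M\kappa^{1/4}+M^{3/4}\kappa^{1/2}\big)\log(1/\epsilon),$$

*up to a factor $O(\log\kappa)$. If $\kappa=M^a$ for a fixed $0<a<3/2$, then general smooth convex workers require more uploads than quadratics by a factor $M^{\Omega(1)}$.*

This follows by comparing Theorems 1 and 2. For example, take $\kappa=M$ and fixed small $\epsilon$. ASD-SVRG with exact weights uses $O(M)$ uploads. Every deterministic method needs $\Omega(M^{5/4})$ on quadratics and $\Omega(M^{4/3})$ in general.

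## 5 Conclusion

We have determined, up to one logarithm, what gradient-difference norms are worth to a deterministic server on quadratic problems. They save a factor $\min\{M,\kappa\}^{1/4}$ over accelerated gradient descent, and randomization saves the same factor again.

The lower bounds concern the particular scalar (2). Free access to local loss values would distinguish links from decoys.

Two questions remain open. One is whether the factor $\log\kappa$ in Theorem 1 is necessary. The other is the exact rate for general convex workers, which lies between $M\kappa^{1/3}+M^{3/4}\kappa^{1/2}$ and $M\kappa^{1/2}$, times $\log(1/\epsilon)$.

## Appendix

## A Proof of Lemma 1

Since $0\preceq H_m\preceq L_mI$, we have $0\preceq G_m\preceq H_m$. Hence $\sigma I\preceq B\preceq\sigma I+H$.

The bound $H\preceq\bar LI\preceq\kappa\sigma I$ gives $B\preceq(1+\kappa)\sigma I$. The bounds $\lambda I\preceq H$ and $\lambda\le\sigma$ give $B\preceq(2\sigma/\lambda)H$, which is $\mu B\preceq H$.

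For $t>0$, expanding $(tH_m-L_mI)^2\succeq0$ gives

$$H_m\preceq\frac t2G_m+\frac{L_m}{2t}I .$$

Average over $m$ and take $t=\sqrt{\bar L/\sigma}$ to obtain $H\preceq\nu B$. Finally, $\nu/\mu=\sqrt{\bar L\sigma}/\lambda=\Lambda$. ∎

## B Proof of Lemma 2

Let $Q(u)=\frac12u^\top Bu-\langle r,u\rangle$, with minimizer $p^*=B^{-1}r$. The algorithm maintains

$$\sigma p=r-\frac1M\sum_m G_mz_m .$$

Define the dual value

$$D=-\frac\sigma2\|p\|^2-\frac1{2M}\sum_m z_m^\top G_mz_m .$$

Expanding squares shows that, for every $u$,

$$Q(u)=D+\frac\sigma2\|u-p\|^2+\frac1{2M}\sum_m(u-z_m)^\top G_m(u-z_m).$$

Put $\Delta=Q(p^*)-D$ and $\gamma_m=\frac12(p-z_m)^\top G_m(p-z_m)$. Taking $u=p^*$ and then $u=p$ gives

$$\frac\sigma2\|p-p^*\|^2\le\Delta\le\frac1M\sum_m\gamma_m.\tag{4}$$

*Selection.* By (3), $\gamma_i=w_i(p,z_i)^2/(2L_i)$. Each squared estimate is between $4/9$ and $16/9$ times the true squared weight. So the selected index $m$ satisfies $\theta_m\gamma_m\ge\frac14\max_i\theta_i\gamma_i$.

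Also, $\sum_i\theta_i^{-1}=M+\bar L/\sigma\le2M$. By (4),

$$\Delta\le2\max_i\theta_i\gamma_i\le8\theta_m\gamma_m .$$

*Progress.* With $h=p-z_m$, we have $h^\top G_mh=2\gamma_m$ and $\|G_mh\|^2\le2L_m\gamma_m$. The update increases $D$ by

$$\begin{aligned}
&\frac{\theta_m}{M}h^\top G_mh-\frac{\theta_m^2}{2M}h^\top G_mh-\frac{\theta_m^2}{2\sigma M^2}\|G_mh\|^2\\
&\qquad\ge\frac{\gamma_m}{M}\Big[2\theta_m-\theta_m^2\Big(1+\frac{L_m}{\sigma M}\Big)\Big]=\frac{\theta_m\gamma_m}{M}\ge\frac{\Delta}{8M}.
\end{aligned}$$

After $N$ steps, $\Delta_N\le e^{-N/(8M)}\Delta_0$. Since $Q(p^*)\le0$ and $r=Bp^*$, Lemma 1 gives

$$\Delta_0\le\frac{\|r\|^2}{2\sigma}\le\frac{1+\kappa}{2}\|p^*\|_B^2 .$$

By Lemma 1 and (4), the output satisfies

$$\|p-p^*\|_B^2\le2(1+\kappa)\Delta_N\le(1+\kappa)^2e^{-N/(8M)}\|p^*\|_B^2 .\qquad∎$$

## C Proof of Theorem 1

Define

$$E(x,v)=F(x)-F^*+\frac\mu2\|v-x^*\|_B^2 .$$

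Because $F$ is quadratic, $\sqrt E$ is a norm of the pair $(x-x^*,v-x^*)$.

*Exact step.* This is the standard analysis of the method of Nesterov (2004). In the inner product $\langle\cdot,\cdot\rangle_B$, the function $F$ is $\mu$-strongly convex and $\nu$-smooth, and its gradient at $y$ is $g=B^{-1}\nabla F(y)$.

Let $(x',v')$ be the update obtained with $p=g$. Smoothness gives

$$F(x')\le F(y)-\frac{\|g\|_B^2}{2\nu}.$$

Using $\alpha^2=\mu/\nu$, the identity $\alpha(v-y)=y-x$, and convexity of the squared norm, we get

$$\begin{aligned}
\frac\mu2\|v'-x^*\|_B^2\le{}&(1-\alpha)\frac\mu2\|v-x^*\|_B^2+\alpha\frac\mu2\|y-x^*\|_B^2\\
&+\alpha\langle g,x^*-y\rangle_B+(1-\alpha)\langle g,x-y\rangle_B+\frac{\|g\|_B^2}{2\nu}.
\end{aligned}$$

Convexity and strong convexity give

$$F(y)+\langle g,x-y\rangle_B\le F(x),\qquad F(y)+\langle g,x^*-y\rangle_B+\frac\mu2\|y-x^*\|_B^2\le F^* .$$

Combining these four inequalities yields $E(x',v')\le(1-\alpha)E(x,v)$.

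*Inexact step.* By Lemma 2 and the choice of $N$, we have $p=g+\xi$ with $\|\xi\|_B\le\frac16\alpha^{3/2}\|g\|_B$.

Lemma 1 gives $\|g\|_B^2\le2\nu(F(y)-F^*)$. By convexity and Lemma 1,

$$F(y)-F^*\le F(x)-F^*+\frac{\alpha\nu}{2}\|v-x^*\|_B^2\le\frac{E(x,v)}\alpha .$$

The actual update differs from $(x',v')$ by $-(\xi/\nu,\alpha\xi/\mu)$. In the norm defined by $\sqrt E$, this difference has squared length at most

$$\frac{\|\xi\|_B^2}{\nu}\le\frac{\alpha^2}{18}E(x,v).$$

By the triangle inequality, each iteration multiplies $\sqrt E$ by at most $\sqrt{1-\alpha}+\alpha/4\le1-\alpha/4$.

Since $\mu B\preceq H$, we have $E(0,0)\le2(F(0)-F^*)$. After $K$ iterations,

$$F(x)-F^*\le2e^{-\alpha K/2}(F(0)-F^*)\le\epsilon(F(0)-F^*).$$

The algorithm makes $M+K(M+2N)$ uploads and $KNM$ polls. Since $\Lambda\le\kappa$, we have $N=O(M\log(2\kappa))$, which gives the stated bounds. ∎

## D Proof of Theorem 2

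We prove both parts with one construction.

### D.1 Parameters

Let $n=\lfloor M/8\rfloor$ and $\omega=n/M\in[1/16,1/8]$. Choose $q$, $\lambda_0$ and an even convex function $\varphi$ with $\varphi(0)=0$ as follows. In both cases $\ell=qL/8$.

| Part | $q$ | $\ell$ | $\lambda_0$ | $\varphi'(t)$ for $t\ge0$ |
|---|---|---|---|---|
| (a) | $\Lambda/\kappa$ | $\lambda\Lambda/8$ | $\lambda$ | $\ell t$ |
| (b) | $\kappa^{-1/3}$ | $\lambda/(8q^2)$ | $0$ | $\ell\min\{t,q\}$ |

Since $\kappa\ge64$, we have $q\le1$ and $\lambda\le\ell\le L/8$. The function $\varphi$ is nonnegative and $\ell$-smooth. Define $c>0$ by

$$q^2(1+c^2)=2+2(1-q)\lambda_0/\ell.\tag{5}$$

The right side lies in $[2,4]$, so $qc\ge1$.

By the intermediate value theorem, there is $s\in(0,1/c)$ with

$$M\lambda s=qc\,\varphi'(1-cs).\tag{6}$$

Set $\eta=\omega q\varphi'(1-cs)$. This number will measure the effect of the decoys on the minimizer. By (6), $\eta=\omega M\lambda s/c\le\omega M\lambda q^2$. Therefore

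$$0<\eta\le\min\{q\varphi'(1),\,M\lambda q^2\}\le\lambda .$$

The last inequality uses $q^2\min\{\kappa,M\}=1$ in part (a), and $q\varphi'(1)=\lambda/8$ in part (b).

Again by the intermediate value theorem, there is $\rho\in(0,1)$ with

$$\omega\varphi'(1-\rho)\frac{1-\rho}{\rho}=\lambda+\eta.\tag{7}$$

Put $\beta=\omega\varphi'(1-\rho)/\rho$. Then $\beta=\beta\rho+\lambda+\eta$ and $\beta\rho\le\ell$, so $\lambda\le\beta\le3\ell$.

**Lemma 3.** *We have $\log(1/\rho)\le16/\sqrt\Lambda$ in part (a), and $\log(1/\rho)\le256\kappa^{-1/3}$ in part (b).*

*Proof.* In part (a), equation (7) gives

$$\frac{(1-\rho)^2}{\rho}\le\frac{2\lambda}{\omega\ell}\le\frac{256}{\Lambda}.$$

The claim follows from $\log(1/\rho)\le(1-\rho)/\sqrt\rho$.

In part (b), we use $\log(1/\rho)\le(1-\rho)/\rho$. If $1-\rho\le q$, this is at most $2q$, because $q\le1/4$. Otherwise $\varphi'(1-\rho)=\lambda/(8q)$, and (7) gives $(1-\rho)/\rho\le256q$. ∎

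### D.2 The Hard Functions

Let $J=\lfloor T/n\rfloor+1$. Partition the workers into groups $A_{\rm odd}$ and $A_{\rm even}$ of size $2n$ each, and a remaining group $C$ with $|C|\ge M/2$. Write $A_j$ for the group that has the parity of $j$.

An instance is specified by sets $S_j\subset A_j$ of size $n$ for $j\in[J]$, and by an orthonormal family

$$e_1,\dots,e_{J+1},\qquad u_{m,j}\quad(j\in[J],\ m\in S_j).$$

Write $x_j=\langle e_j,x\rangle$ and $x_{m,j}=\langle u_{m,j},x\rangle$. Let $\varphi_j(t)=\rho^{2(j-1)}\varphi(t/\rho^{j-1})$, which is again $\ell$-smooth. For $m\in A_j$, define

$$h_{m,j}(x)=\begin{cases}q\,\varphi_j(x_j-c\,x_{m,j})&\text{if }m\in S_j\quad\text{(decoy)},\\ \varphi_j(x_j-x_{j+1})&\text{if }m\notin S_j\quad\text{(link)}.\end{cases}$$

With $\lambda_C=(M\lambda-4n\lambda_0)/|C|\in[\lambda,2\lambda]$, the local functions are

$$F_m(x)=\begin{cases}\dfrac{\lambda_0}2\|x\|^2+\displaystyle\sum_{j\in[J]:\,m\in A_j}h_{m,j}(x)&\text{if }m\notin C,\\[3mm] \dfrac{\lambda_C}2\|x\|^2+\dfrac M{|C|}\Big(\dfrac{\beta-\lambda}2x_{J+1}^2-\beta x_1\Big)&\text{if }m\in C.\end{cases}$$

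Their average is

$$\begin{aligned}
F(x)={}&\frac\lambda2\|x\|^2-\beta x_1+\frac{\beta-\lambda}2x_{J+1}^2\\
&+\sum_{j=1}^J\Big[\omega\varphi_j(x_j-x_{j+1})+\frac qM\sum_{m\in S_j}\varphi_j(x_j-c\,x_{m,j})\Big].
\end{aligned}\tag{8}$$

**Lemma 4.** *Every such instance belongs to the class in the corresponding part of Theorem 2. If $\hat x_{J+1}=0$, then*

$$F(\hat x)-F^*\ge\tfrac12\rho^{2J}(F(0)-F^*)>0 .$$

*Proof.* A link has smoothness constant $2\ell\le L/4$. By (5), a decoy has smoothness constant $q\ell(1+c^2)\le4\ell/q=L/2$. The terms held by one worker have indices of the same parity, so they depend on mutually orthogonal planes. Thus, for $m\notin C$, the function $F_m$ is convex with smoothness constant at most $\lambda_0+L/2\le L$.

For $m\in C$, the eigenvalues of the Hessian lie between $\lambda$ and $2\beta\le6\ell\le L$. By (8), $F$ is $\lambda$-strongly convex. In part (a), every $F_m$ is a $\lambda$-strongly convex quadratic.

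We claim that the minimizer is

$$x^*=\sum_{j=1}^{J+1}\rho^{j-1}e_j+s\sum_{j=1}^J\sum_{m\in S_j}\rho^{j-1}u_{m,j}.$$

At this point, $\omega\varphi_j'(x_j^*-x_{j+1}^*)=\beta\rho^j$. The derivatives of (8) are as follows.

- Along $e_j$ for $j\le J$, the derivative is $\rho^{j-1}(\lambda+\eta+\beta\rho-\beta)=0$. For $j=1$, the term $-\beta$ comes from the linear part of (8).
- Along $e_{J+1}$, it is $\lambda\rho^J+(\beta-\lambda)\rho^J-\beta\rho^J=0$.
- Along $u_{m,j}$, it is $\rho^{j-1}\big(\lambda s-\frac{qc}M\varphi'(1-cs)\big)=0$, by (6).

The derivatives in directions orthogonal to the whole family also vanish, which proves the claim.

All terms of (8) except the linear one are nonnegative, and $x_1^*=1$. Hence $0<F(0)-F^*\le\beta$. Moreover, $F(x)-\frac\beta2x_{J+1}^2$ is convex. Since $\nabla F(x^*)=0$, it follows that

$$F(\hat x)-F^*\ge\frac\beta2(\hat x_{J+1}-x_{J+1}^*)^2=\frac\beta2\rho^{2J}.\qquad∎$$

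### D.3 The Adversary

**Lemma 5.** *For every deterministic algorithm with budget $(T,P)$, there is an instance of the above form on which its output satisfies $\hat x_{J+1}=0$.*

*Proof.* Call a unit vector *fresh* if it is orthogonal to all directions chosen so far and to all points submitted so far, including those in the current request. The algorithm submits at most $T+2P+1$ points, counting its output. We choose $J+1+nJ\le2T+n+2$ directions. The total is at most $d$, so a fresh vector exists whenever one is needed.

*Construction.* Choose any unit vector $e_1$ and begin stage 1. At the start of stage $j$, the vectors $e_1,\dots,e_j$ and all terms with index below $j$ are fixed, and $S_j$ is empty.

When the algorithm requests an upload from a worker $m\in A_j\setminus S_j$, add $m$ to $S_j$ and choose a fresh $u_{m,j}$ before answering. If this makes $|S_j|=n$, then after answering choose a fresh $e_{j+1}$ and begin the next stage.

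Each completed stage uses at least $n$ uploads, and $T<nJ$. So the algorithm stops before stage $J$ is complete. Once it outputs $\hat x$, fill the unfinished sets $S_j$ arbitrarily and choose all remaining directions fresh. In particular, $\hat x_{J+1}=0$.

*Consistency.* It remains to show that the completed instance's answer to each request is determined by the choices made before that answer is given. The adversary then gives that answer.

Consider a request in stage $j$. Its points are orthogonal to every direction chosen later. All terms $h_{m,i}$ with $i>j$, and the term in $x_{J+1}^2$, therefore have zero value and zero gradient at these points. The terms with $i<j$ are fixed, and so is $h_{m,j}$ if $m$ is already in $S_j$. This settles every request except a poll $(m,x,y)$ with $m\in A_j$ not yet in $S_j$.

For such a poll, put

$$a=x_j-y_j,\qquad b=\varphi_j'(x_j)-\varphi_j'(y_j),$$

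$$\zeta=\lambda_0(x-y-ae_j)+\sum_{i<j:\,m\in A_i}\big(\nabla h_{m,i}(x)-\nabla h_{m,i}(y)\big).$$

These quantities are already determined. The vector $\zeta$ is orthogonal to $e_j$, because the sum contains only indices $i\le j-2$. It is also orthogonal to every direction chosen later. In the completed instance,

$$\nabla F_m(x)-\nabla F_m(y)=\begin{cases}\zeta+(\lambda_0a+b)e_j-b\,e_{j+1}&\text{for a link},\\ \zeta+(\lambda_0a+qb)e_j-qcb\,u_{m,j}&\text{for a decoy}.\end{cases}$$

By (5), the two squared norms differ by

$$2(1-q)\lambda_0ab+\big(2-q^2(1+c^2)\big)b^2=2(1-q)\lambda_0\,b\Big(a-\frac b\ell\Big).$$

This vanishes in part (a) because $b=\ell a$, and in part (b) because $\lambda_0=0$. The answer to the poll is therefore

$$\sqrt{\|\zeta\|^2+(\lambda_0a+b)^2+b^2},$$

whatever choices are made later.

All answers thus agree with the completed instance. Since the algorithm is deterministic, it outputs the same $\hat x$ when run on that instance. ∎

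### D.4 Completing the Proof

By Lemmas 4 and 5, an algorithm that always returns an $\epsilon$-solution must satisfy $\rho^{2J}\le2\epsilon$. Hence

$$T\ge n(J-1)\ge n\Big(\frac{\log(1/(2\epsilon))}{2\log(1/\rho)}-1\Big).$$

Substituting the two bounds of Lemma 3 proves (a) and (b). ∎
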